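# OVERCOMPLETE RELU AUTO-ENCODERS WITH TRAINED BIASES: SGD LEARNS THE DICTIONARY AT THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wide ReLU auto-encoders often learn the dictionary behind sparse data. An earlier analysis [D18] states an $O(1/t)$ rate for norm-controlled stochastic gradient descent (SGD) on a 1-sparse model with $k$ items in $\mathbb R^d$. It sets the biases by an oracle, requires coherence and noise of order $1/k$, and asks for width $k^3$ from data initialization or about $k^d$ from Gaussian initialization.

We train both weights and biases by single-sample SGD on the exact reconstruction loss. After a short warm-up, the expected error has leading term $(1+\alpha)k(d-1)\sigma^2/t$, where $\sigma^2$ is the noise variance and $\alpha>0$ is arbitrary. The bound holds up to a horizon exponential in the number of warm-up steps per item. A lower bound shows that the leading constant is optimal whenever the width is subexponential in $d$. Width $O(k\log k)$ suffices for both initializations. Coherence and noise may be constant with data initialization, and of order $1/\log^2k$ with Gaussian initialization. The representation that SGD approaches is a strict saddle of the loss, and the proof works by showing that the warm-up synchronizes redundant neurons.

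## 1 INTRODUCTION

A weight-tied ReLU auto-encoder of width $n$ has parameters $W\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. Its output and its loss on an input $x\in\mathbb R^d$ are

$$\hat x(x)=W^T(Wx+b)_+,\qquad \ell(W,b;x)=\tfrac12\|x-\hat x(x)\|^2 .$$

We write $L=E\,\ell$ for the population loss. Neuron $i$ *fires* on $x$ if $(Wx+b)_i>0$.

**Stochastic-gradient training.** Each step draws a fresh sample and moves $(W,b)$ against the gradient of $\ell$. Norm control then rescales every row of $W$ to a fixed length $c$. When the data come from a sparse dictionary model, one hopes that the rows align with the dictionary items.

**Three questions.** The main theorem of [D18] leaves the following unresolved.

- Does fast convergence survive when the biases are also trained by SGD? This is the first open problem of [D18].
- What happens when many neurons fire on the same input? The proof of Theorem 2 in [D18] computes the residual as if only one neuron fired. In a wide network, many neurons share an item and interact through the residual.
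- Does the auto-encoder use its samples as efficiently as an estimator designed for the model?

We answer all three for suitable choices of the row norm and the learning rates. No lemma of [D18] is used.

## 2 PRELIMINARIES

**Notation.** The letter $C$ denotes absolute constants, which may change from line to line. The dictionary items are $\mu_j=W^*_{j\star}$. A neuron is described by its direction $u_i=W_{i\star}/c$ and its threshold $\theta_i=-b_i/c$. For $t\ge0$ we put $s_t=t+8k$.

### 2.1 NORM-CONTROLLED SGD TRAINING

The algorithm takes an accuracy $\alpha\in(0,1/20]$, a failure probability $\delta\in(0,1/2]$, a horizon $T\ge2$ and a warm-up length $T_0$.

---

**Algorithm 1** Norm-controlled SGD with a warm-up

Choose unit vectors $u_i$ and a norm $c$ by one of the initializations below. Set $W_{i\star}=cu_i$ and $b_i=-\frac78c$.

For $t=-T_0,\dots,T-1$:

1. Draw $x_t$ and put $\eta_t=2k/(8k+\max\{t,0\})$.
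2. Set $W^{t+1}=W^t-\eta_t\nabla_W\ell(W^t,b^t;x_t)$ and rescale each row to norm $c$.
3. If $t\ge0$, set $b^{t+1}=b^t-\eta_t\nabla_b\ell(W^t,b^t;x_t)$. Otherwise set $b^{t+1}=b^t$.

---

By convention, a row that an update would make zero is left unchanged.

**Data initialization.** The $u_i$ are $n$ independent samples, normalized, and $c^2=2k/n$.

**Gaussian initialization.** We draw $Z^0\in\mathbb R^{n\times d}$ with i.i.d. $N(0,1)$ entries and take two large gradient steps at a small weight scale. Let $\ell_B$ be the average loss on one batch of $B=\lceil k\ln(2k/\delta)\rceil$ samples. Define $\mathrm{Step}(Z,\beta')$ by normalizing the rows of $W-\eta\nabla_W\ell_B(W,b)$, where

$$(W,b)=\gamma\,(Z,-\beta'\mathbf 1),\qquad \gamma^2=\frac{\rho}{20\|Z\|_F^3},\qquad \eta=\frac{8B\|Z\|_F}{\rho},$$

and $\rho$ is the noise bound of Section 2.2. Put $p=\alpha/(40k)$ and define $\beta$ by $\Pr(N(0,1)>\beta)=p$. The $u_i$ are the rows of $\mathrm{Step}(\mathrm{Step}(Z^0,\beta),3/4)$, and $c^2=2/(np)$.

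**Comment on the algorithm.** Algorithm 1 differs from that of [D18] in four ways: the bias takes ordinary SGD steps, there is a warm-up, $c$ decreases with the width, and the Gaussian start has two opening steps. It also uses $k$. This costs little given an upper bound $\bar k$, which [D18] needs for its learning rate. In the model below, samples are within distance $1/6$ if they share an item and farther than $1$ apart otherwise, so $\lceil\bar k\ln(\bar k/\delta)\rceil$ samples reveal $k$ with probability at least $1-\delta$.

### 2.2 THE SPARSE DICTIONARY LEARNING MODEL

Samples are i.i.d. copies of $x=\mu_J+\epsilon$, where $J$ is uniform on $[k]$, $k\ge2$, and $\epsilon$ is independent of $J$. We write $x\sim C_j$ when $J=j$. The items are unit vectors, and

$$\lambda:=\max_{j\ne l}|\langle\mu_j,\mu_l\rangle|\le\tfrac15,\qquad E\epsilon=0,\qquad E\epsilon\epsilon^T=\sigma^2I,\qquad \|\epsilon\|\le\rho,\quad 0<\rho\le\tfrac1{12}.$$

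This contains the model of [D18], where $\lambda\le1/(8k)$ and $\rho\le1/(6k)$. That coherence bound forces $k\le d$, whereas ours allows $k$ exponential in $d$.

## 3 MAIN RESULTS

We keep the error measure of [D18]. With $\Delta(w,\mu)$ the squared sine of the angle between $w$ and $\mu$,

$$\Theta(W,W^*)=\frac1k\sum_{j\in[k]}\min_{i\in[n]}\Delta(W_{i\star},\mu_j).$$

A *successful initialization* (Definition 1) assigns a group $S_j$ of neurons to each item, with gain $G_j=c^2|S_j|$ close to $2$. Any other neuron never fires.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds under the model of Section 2.2. Run Algorithm 1 with $T_0\ge Ck\ln(kT)$, and put $\Lambda=\ln\frac{k}{\alpha\delta}$.*

*(i) Initialization succeeds with probability at least $1-\delta$ in each of these cases:*

- *data initialization with $n\ge3k\alpha^{-2}\ln(2k/\delta)$;*
- *Gaussian initialization with $n\ge Ck\alpha^{-3}\ln(k/\delta)$, provided $d\ge C\Lambda$ and $\lambda+\rho\le\alpha/(C\Lambda^2)$.*

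*Conditionally on any successful initialization:*

*(ii) For all $0\le t\le T$,*

$$E\,\Theta(W^t,W^*)\le(1+\alpha)\frac{k(d-1)\sigma^2}{t+8k}+C\rho^2\Big(\frac{k}{t+8k}\Big)^{3/2}.\tag{1}$$

*The same bound holds for $E\max_{i\in S_j}\Delta(W^t_{i\star},\mu_j)$, for each $j$.*

*(iii) On an event $H$ of probability at least $1-T^{-4}$, at all times up to $T$, the neurons of $S_j$ fire exactly on inputs $x\sim C_j$. Moreover, $E[\mathbf 1_H(\theta_i^t-1+1/G_j)^2]\le Ck/(t+8k)$ for $i\in S_j$ and $0\le t\le T$.*

*(iv) If the biases are instead frozen throughout, no horizon or warm-up is needed: $E\,\Theta(W^t,W^*)\le C\rho^2k/(t+8k)$ for all $t\ge0$.*

Since $\Theta$ scores only the best of $n$ rows, a lower bound must allow an estimator $n$ guesses for each item.

**Theorem 2.** *Let $q\ge2$ and let $\epsilon$ have density proportional to $(1-\|\epsilon\|^2/\rho^2)_+^q$ with $\rho\le1/12$, so that $\sigma^2=\rho^2/(d+2q+2)$. Fix unit vectors $\mu_1^\circ,\dots,\mu_k^\circ$ and $N\ge k$. For every estimator $\hat W$ with $n$ nonzero rows, computed from $N$ samples and their labels $J$, there are unit items with $\|\mu_j-\mu_j^\circ\|\le(k/N)^{1/4}$ such that*

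$$E\,\Theta(\hat W,W^*)\ge\Big(1-\frac1q\Big)\Big(1-\sqrt{k/N}\Big)\,n^{-2/(d-1)}\,\frac{k(d-1)\sigma^2}{N}.$$

**Interpretation.** Take data initialization with $\delta=T^{-2}$. Then (1) holds unconditionally after adding $T^{-2}$, and the smallest admissible $n$ and $T_0$ give a total of $T+O(k\alpha^{-2}\ln(kT))$ samples. The leading terms of the two theorems differ by the factor $(1+\alpha)(1-1/q)^{-1}n^{2/(d-1)}$. This tends to $1$ as $\alpha\to0$, $q\to\infty$ and $(\ln n)/d\to0$. So the constant in (1) cannot be improved over the model class, even by an estimator that is told the labels.

| | Stated in [D18] | Theorem 1 (fixed $\alpha,\delta$) |
|---|---|---|
| Bias update | population oracle | single-sample SGD |
| Interaction of neurons | omitted in the proof | included |
| Leading error term | order $k^2/t$, times an unspecified constant | $(1+\alpha)k(d-1)\sigma^2/t$ |
| Width, data start | $k^3$ | $k\log k$ |
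| Width, Gaussian start | $k^d$ | $k\log k$ |
| $\lambda$ and $\rho$, data start | $O(1/k)$ | $1/5$ and $1/12$ |
| $\lambda$ and $\rho$, Gaussian start | $O(1/k)$ | $O(1/\log^2k)$ |

The comparison has two limits. The assumptions of [D18] imply our conditions for Gaussian initialization only once $k\ge k_0(\alpha,\delta)$. Also, with trained biases the horizon must be chosen in advance, although it enters only logarithmically.

**Why the rate is efficient.** A synchronized group acts as a single neuron with gain $G$. Its gradient step gives the sample $x$ the weight $\theta+(2-G)(\langle u,x\rangle-\theta)$. At $G=2$ this weight does not depend on the sample, so the group computes a running mean on the sphere. Width serves to concentrate every $G_j$ around $2$.

## 4 RELATED WORKS

The model, the error measure and the idea of tracking which neurons fire come from [D18]. Rangamani et al. (2017) show that the population gradient is small near a sparse dictionary. Nguyen et al. (2019) prove that normalized gradient descent converges linearly to a neighborhood of the dictionary. They assume infinitely many samples, one neuron per item, a start close to the truth and prescribed biases. Ghosh et al. (2023) prove global convergence of SGD for one bias-free neuron on orthonormal data. S. Chen et al. (2025) prove feature recovery for wide sparse auto-encoders, with biases governed by activation frequencies rather than by the gradient. Nguyen et al. and S. Chen et al. allow several active items per sample, which we do not. We know of no earlier sharp statistical rate for an overcomplete ReLU auto-encoder with SGD-trained biases.

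**PCA and $k$-means.** Rates of order $1/t$ are known for incremental PCA (Balsubramani et al., 2013) and stochastic $k$-means (Tang & Monteleoni, 2017). Raghunathan et al. (2017) analyze streaming Lloyd iterations for Gaussian mixtures. In our model, clustering the samples and averaging them would also attain the optimal rate. The content of Theorem 1 is that gradient training of a redundant network matches it.

**Borrowed ideas.** That duplicating neurons creates saddles goes back to Fukumizu & Amari (2000); see also Şimşek et al. (2021). F. Chen et al. (2023) study the attraction of SGD to sets where neurons coincide. Large opening steps appear in Ba et al. (2022) and Damian et al. (2022). Lemma 4 is a form of the lemma of Chung (1954). Theorem 2 adapts Efroimovich's entropic version of the van Trees inequality (see Aras et al., 2019) to lists of guesses.

## 5 ANALYSIS

The proof has three parts. Initialization produces balanced groups. The warm-up contracts each group, and a network whose groups have merged exactly converges at the optimal rate. Finally, the real network tracks the merged one up to time $T$. All proofs are in the Appendix.

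### 5.1 PART I: GUARANTEES FOR INITIALIZATION

Put $R=4\rho/3\le1/9$. Let $K_j$ be the convex cone of positive multiples of points within distance $R$ of $\mu_j$. Equivalently, $K_j$ consists of the nonzero vectors at angle at most $\arcsin R$ from $\mu_j$.

**Definition 1.** *An initialization is **successful** if $[n]$ has a partition $S_0,S_1,\dots,S_k$ such that, for all $j\in[k]$:*

- *$u_i\in K_j$ for $i\in S_j$;*
- *$\langle u_i,\mu_j\rangle\le\frac78-\rho$ for $i\in S_0$;*
- *$G_j:=c^2|S_j|\in[2(1-\alpha),2(1+\alpha)]$.*

Neurons in $S_0$ never fire and never move, so we ignore them from now on. Note that $G_j\in[1.9,2.1]$.

**Lemma 1.** *Data initialization succeeds as stated in Theorem 1(i).*

**Lemma 2.** *Gaussian initialization succeeds as stated in Theorem 1(i).*

### 5.2 PART II: THE EVOLUTION OF WEIGHTS AND BIASES

With thresholds at $7/8$ the network under-reconstructs its input, and the shared residual pulls each group together. Let $D_j=\max_{i,l\in S_j}\|u_i-u_l\|$.

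**Lemma 3** (Synchronization). *Suppose the conditions of Definition 1 hold and all thresholds equal $7/8$. On $x\sim C_j$, exactly the neurons of $S_j$ fire. A weight step with $\eta\le1/4$ preserves those conditions and multiplies $D_j^2$ by at most $1-\eta/2$.*

Call a network *merged* if the neurons of each $S_j$ share one direction $\bar u_j$ and one threshold $\bar\theta_j$. Identical neurons receive identical updates, so a merged network stays merged. Put $\theta_j^*=1-1/G_j$.

**Theorem 3** (Merged network). *Start a merged network at time $0$ with $\bar u_j\in K_j$, $\bar\theta_j=7/8$ and gains as in Definition 1. For all $t\ge0$, we have $\bar u_j^t\in K_j$ and $\bar\theta_j^t\in[0.43,7/8]$. Moreover, $E(\bar\theta_j^t-\theta_j^*)^2\le Ck/s_t$, and $E\|\bar u_j^t-\mu_j\|^2$ is at most the right side of (1).*

### 5.3 PART III: STAYING NEAR A SADDLE

Once the biases are trained, the target is unstable.

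**Proposition 1.** *Suppose $\sigma>0$ and some $|S_j|\ge2$, $j\in[k]$. The state with $u_i=\mu_j$ and $\theta_i=\theta_j^*$ for all $j\in[k]$ and $i\in S_j$ is a critical point of $L$ under the row-norm constraint, and it has a direction of strictly negative curvature.*

However, steps of order $1/t$ amplify differences only polynomially, while the warm-up has shrunk them exponentially. At time $0$, pick one neuron from each group and copy it to the rest of the group. Run this merged network on the same samples as the real one.

**Theorem 4** (Tracking). *After a successful initialization and a warm-up of length $T_0\ge Ck\ln(kT)$, there is a random variable $M\ge0$ with $EM\le\rho^2T^{-4}/2500$ and the following property. On $H=\{M\le1/2500\}$, for all $0\le t\le T$, the two networks have the same firing pattern, and*

$$\|u_i^t-\bar u_j^t\|+|\theta_i^t-\bar\theta_j^t|\le\sqrt M\qquad(j\in[k],\ i\in S_j).$$

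## 6 OPEN PROBLEMS

Proposition 1 suggests that, with trained biases, the groups eventually split if training continues far beyond the horizon. We have not proved this. We also do not know whether the two opening steps can be removed from Gaussian initialization. Finally, our invariant cones rely on 1-sparse codes and on noise shorter than the signal, so efficient rates beyond that setting need a different argument.

## REFERENCES

[D18] Demystifying overcomplete nonlinear auto-encoders: fast SGD convergence towards sparse representation from random initialization. ICLR 2018 submission.

E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning. NeurIPS, 2022.

A. Balsubramani, S. Dasgupta, Y. Freund. The fast convergence of incremental PCA. NeurIPS, 2013.

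F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse. NeurIPS, 2023.

S. Chen, H. Sheen, X. Xiong, T. Wang, Z. Yang. Taming polysemanticity in LLMs. arXiv:2506.14002, 2025.

K. L. Chung. On a stochastic approximation method. Ann. Math. Statist., 1954.

A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.

A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. IEEE Trans. Inform. Theory, 1991.

K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.

N. Ghosh, S. Frei, W. Ha, B. Yu. The effect of SGD batch size on autoencoder learning. arXiv:2308.03215, 2023.

T. Nguyen, R. Wong, C. Hegde. On the dynamics of gradient descent for autoencoders. AISTATS, 2019.

A. Raghunathan, R. Krishnaswamy, P. Jain. Learning mixture of Gaussians with streaming data. arXiv:1707.02391, 2017.

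A. Rangamani et al. Sparse coding and autoencoders. arXiv:1708.03735, 2017.

B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks. arXiv:2105.12221, 2021.

C. Tang, C. Monteleoni. Convergence rate of stochastic $k$-means. AISTATS, 2017.

## 7 APPENDIX

**The stochastic gradient step.** For an input $x$, write

$$z_i=\langle u_i,x\rangle,\qquad h_i=(z_i-\theta_i)_+,\qquad y=\hat x(x)=c^2\sum_ih_iu_i,\qquad r=x-y .$$

A neuron that does not fire has zero gradient. For a firing neuron, $-\nabla_{W_{i\star}}\ell=c(\langle r,u_i\rangle x+h_ir)$ and $-\partial_{b_i}\ell=c\langle r,u_i\rangle$. One step is therefore

$$v_i=u_i+\eta\big(\langle r,u_i\rangle x+h_ir\big),\qquad u_i^+=\frac{v_i}{\|v_i\|},\qquad\theta_i^+=\theta_i-\eta\langle r,u_i\rangle,\tag{2}$$

where the last update is skipped while the biases are frozen. We will use

$$\|v_i\|\ge\langle v_i,u_i\rangle=1+\eta\langle r,u_i\rangle(z_i+h_i),\qquad\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|^2\le\frac{\|v-v'\|^2}{\|v\|\|v'\|}.\tag{3}$$

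The second inequality follows by expanding both sides.

Unit vectors $u,u'\in K_j$ satisfy $\langle u,\mu_j\rangle\ge\sqrt{80/81}$, $\|u-\mu_j\|\le1.002R$ and $\|u-u'\|\le2R$. Hence

$$0.91\le\langle u,x\rangle\le\tfrac{13}{12}\ \text{ if }x\sim C_j,\qquad\langle u,x\rangle\le\lambda+1.002R+\rho\le0.4\ \text{ otherwise}.\tag{4}$$

If $x\sim C_j$, the component of $x$ orthogonal to $u$ has norm at most $R+\rho\le7/36$.

***Proof of Theorem 1.*** Part (i) is Lemmas 1 and 2.

For (ii), let $i\in S_j$. Theorem 4 gives $\|u_i^t-\bar u_j^t\|\le100\sqrt M$ on $H$. The same holds off $H$, where $100\sqrt M>2$. Since $\|\bar u_j^t-\mu_j\|\le2\rho$,

$$\max_{i\in S_j}\Delta(u_i^t,\mu_j)\le\max_{i\in S_j}\|u_i^t-\mu_j\|^2\le\|\bar u_j^t-\mu_j\|^2+400\rho\sqrt M+10^4M .$$

The last two terms have expectation at most $C\rho^2T^{-2}$, which is at most $C\rho^2(k/s_t)^{3/2}$ because $s_t/k\le5T$. Theorem 3 bounds the first term. Averaging over $j$ gives (1).

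For (iii), Markov's inequality gives $\Pr(H^c)\le T^{-4}$. Firing is correct during the warm-up by Lemma 3, and afterwards by (4) and Theorems 3 and 4. The bias bound follows from $\mathbf 1_H(\theta_i^t-\theta_j^*)^2\le2(\bar\theta_j^t-\theta_j^*)^2+2M$.

For (iv), Lemma 3 applies at all times. It gives $E(D_j^{t+1})^2\le(1-1/s_t)E(D_j^t)^2$, so $E(D_j^t)^2\le C\rho^2k/s_t$. Fix $i\in S_j$ and put $V=\|u_i-\mu_j\|^2$. On $x\sim C_j$ we have $\|y-G_jh_iu_i\|\le CD_j$. By (2) and (3), $u_i^+$ is therefore within $C\eta D_j$ of the direction $\tilde u^+$ produced by a merged group in state $(u_i,7/8)$. Thus

$$V^+\le(1+\eta/20)\|\tilde u^+-\mu_j\|^2+C\eta D_j^2 .$$

By (7) and (9) below, the mean of $\|\tilde u^+-\mu_j\|^2$ over the noise is at most $(1-0.7\eta)V+C\eta^2\rho^2$. Since $x\sim C_j$ has probability $1/k$ and $\eta_t=2k/s_t$,

$$EV_{t+1}\le(1-1.3/s_t)EV_t+C\rho^2k/s_t^2 .$$

Lemma 4 finishes the proof. $\square$

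### 7.1 PART I: GUARANTEES FOR INITIALIZATION

***Proof of Lemma 1.*** Let $S_j$ consist of the neurons initialized from $C_j$, and let $S_0=\emptyset$. Then $u_i\in K_j$ for $i\in S_j$, and $|S_j|$ is binomial with mean $n/k$. By the Chernoff bound, all $|S_j|$ lie in $(1\pm\alpha)n/k$, except with probability at most $2ke^{-\alpha^2n/(3k)}\le\delta$. $\square$

***Proof of Lemma 2.***

*Effect of one large step.* Consider $\mathrm{Step}(Z,\beta')$ with $\beta'\ge3/4$, and a row $g$ of $Z$. If $g$ fires on no batch sample, it is only normalized. Otherwise the new row is proportional to

$$g+\frac\eta B\sum_{x:\,z>\beta'}(z+h)(x-w_x),\qquad z=\langle g,x\rangle,\quad h=z-\beta',\quad w_x=\frac{\langle y,g\rangle x+hy}{z+h}.$$

Here $y=\hat x(x)$ satisfies $\|y\|\le\gamma^2\|Z\|_F^2\|x\|$. As $h\le z\le\|g\|\|x\|$,

$$\|w_x\|\le\frac{2\|y\|\|g\|\|x\|}{z}\le\frac83\Big(\frac{13}{12}\Big)^2\gamma^2\|Z\|_F^3\le\frac\rho6 .$$

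The coefficients $\eta(z+h)/B$ sum to at least $6\|g\|/\rho$. So the term $g$ can be absorbed by moving each $x-w_x$ a further distance of at most $\rho/6$. The new row is thus a positive combination of points, each within $R$ of an item on whose samples $g$ fired.

*The partition.* With probability at least $1-\delta/2$ the batch contains a sample from every component. Fix such a batch, with noise vectors $\epsilon_1,\dots,\epsilon_B$. We take the constant in Theorem 1(i) large, so that $\lambda$ and $\rho$ are small.

In the second step a unit row cannot fire on two components $j\ne l$, since this would give $\|\mu_j+\mu_l\|>3/2-2\rho>\sqrt{2+2\lambda}$. Let $S_j$ consist of the rows that fire on component $j$ in that step. They end in $K_j$. The remaining rows form $S_0$ and satisfy $\langle u,\mu_j\rangle\le3/4+\rho\le7/8-\rho$ for all $j$. It remains to estimate $|S_j|$.

*Gaussian estimates.* Put

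$$\alpha'=\alpha/10=4kp,\qquad\tau=\rho\sqrt{2\ln\tfrac{2B}{\alpha'p}},\qquad m=\big\lceil\log_2\tfrac1{\alpha'p}\big\rceil .$$

Then $1\le\beta\le C\sqrt\Lambda$, $\tau\le C\rho\sqrt\Lambda$ and $2\le m\le C\Lambda$. The hypothesis on $\lambda+\rho$ makes $\beta\tau$ and $\beta^2m(\lambda+R)$ smaller than any prescribed absolute multiple of $\alpha$.

Let $g\sim N(0,I)$. Call $g$ *regular* if $|\langle g,\epsilon_l\rangle|\le\tau$ for all $l\le B$. This fails with probability at most $\alpha'p$. Put $I(g)=\{l:\langle g,\mu_l\rangle>\beta-\tau\}$. In the first step, a regular row fires only on components in $I(g)$.

The logarithm of the Gaussian tail $\bar\Phi$ is $(\beta+2)$-Lipschitz on $[0,\beta+1]$. Hence $\bar\Phi(\beta\pm\tau)\in[(1-\alpha')p,(1+\alpha')p]$. If $Q\subset[k]$ and $|Q|\le m$, the Gram matrix of $(\mu_l)_{l\in Q}$ has its spectrum in $[1-m\lambda,1+m\lambda]$. Comparing densities with $N(0,(1+m\lambda)I)$ gives

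$$\Pr(Q\subset I(g))\le\left[\sqrt{\frac{1+m\lambda}{1-m\lambda}}\ \bar\Phi\Big(\frac{\beta-\tau}{\sqrt{1+m\lambda}}\Big)\right]^{|Q|}\le(2p)^{|Q|}.$$

In particular, $\Pr(|I(g)|\ge m)\le(2kp)^m\le\alpha'p$.

*A sufficient event.* Let $A_j$ be the event that $g$ is regular, $\langle g,\mu_j\rangle>\beta+\tau$ and $I(g)=\{j\}$. Such a row enters $K_j$ in the first step, and so joins $S_j$ by (4). We have

$$\Pr(A_j)\ge(1-\alpha')p-\alpha'p-4kp^2=(1-3\alpha')p .$$

*A necessary event.* Let $A_j'$ be the event that $g$ is irregular, or $j\in I(g)$, or $|I(g)|\ge m$, or $\langle g,\mu_j\rangle\ge\|g\|/2$. By the standard spherical cap bound, the last alternative has probability at most $e^{-d/8}\le\alpha'p$. So $\Pr(A_j')\le(1+4\alpha')p$.

Outside $A_j'$, the row has correlation at most $1/2$ with $\mu_j$ after the first step. This is clear if it did not fire. Otherwise it is proportional to a convex combination $v$ of fewer than $m$ points, each within $R$ of a different item other than $\mu_j$. Then $\langle v,\mu_j\rangle\le\lambda+R$. Testing $v$ against the item with the largest coefficient gives $\|v\|\ge1/m-\lambda-R\ge2(\lambda+R)$, as required. Since $1/2+\rho<3/4$, the row does not join $S_j$.

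Thus $|S_j|$ lies between the number of rows of $Z^0$ in $A_j$ and the number in $A_j'$. Given the batch, both numbers are binomial. By the Chernoff bound, all $|S_j|$ lie in $(1\pm\alpha)np$, except with probability at most $2ke^{-\alpha^2np/C}\le\delta/2$. $\square$

### 7.2 PART II: THE EVOLUTION OF WEIGHTS AND BIASES

***Proof of Lemma 3.*** By (4), exactly the neurons of $S_j$ fire, and $0.035\le h_i\le5/24$ for them. Put $Y=c^2\sum_{i\in S_j}h_i$, so $Y\le2.1\cdot\frac5{24}=\frac7{16}$. Then $\|y\|\le Y$, and $\|y-Yu\|\le2RY$ for every unit $u\in K_j$.

*Invariance.* Put $\omega_i=\langle r,u_i\rangle+h_i$. Since $z_i=7/8+h_i$, we have $\omega_i\ge7/16+2h_i$, and so $h_iY/\omega_i\le35/328<1/8$. Rewrite (2) as

$$v_i=(1-\eta h_iY)\,u_i+\eta\omega_i\Big(x+\frac{h_i}{\omega_i}(Yu_i-y)\Big).$$

The vector in the last bracket is within $\rho+R/4=R$ of $\mu_j$, and both coefficients are positive. Hence $v_i\in K_j$.

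*Contraction.* Let $i,l\in S_j$ and $e=u_i-u_l$. The thresholds agree, so $h_i-h_l=\langle x,e\rangle$ and

$$v_i-v_l=e+\eta\big(\langle r,e\rangle x+\langle x,e\rangle r\big).$$

The vector $e$ is orthogonal to $u_i+u_l\in K_j$. Therefore

$$|\langle x,e\rangle|\le\tfrac7{36}\|e\|,\qquad|\langle y,e\rangle|\le2RY\|e\|\le\tfrac7{72}\|e\|,\qquad|\langle r,e\rangle|\le\tfrac7{24}\|e\| .$$

Also $\|r\|\le\|x\|\le13/12$, because $\|y\|^2\le Y^2\le2\langle x,y\rangle$. It follows that

$$\|v_i-v_l\|^2\le(1+0.23\eta+0.28\eta^2)\|e\|^2\le(1+0.3\eta)\|e\|^2 .$$

By (3), both $\|v_i\|$ and $\|v_l\|$ are at least $1+\eta(0.91-\frac7{16})(0.945)\ge1+0.44\eta$. So, for $\eta\le1/4$,

$$\|u_i^+-u_l^+\|^2\le\frac{1+0.3\eta}{(1+0.44\eta)^2}\|e\|^2\le\Big(1-\frac\eta2\Big)\|e\|^2.\qquad\square$$

***Proof of Theorem 3.*** Fix $j$, and drop the bars and the index $j$.

*Invariance.* While the claimed ranges hold, (4) shows that each group fires exactly on its own component, with margin at least $0.03$. On such a sample $r=x-Ghu$, where $h=z-\theta\le0.654$. So (2) becomes

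$$v=(1-\eta Gh^2)u+\eta\omega x,\qquad\omega=\theta+(2-G)h\in[0.36,1],\tag{5}$$

$$\theta^+=(1-\eta G)\theta+\eta G\,\theta^*z.\tag{6}$$

Both coefficients in (5) are positive, so $v\in K_j$. Equation (6) is a convex combination, and $\theta^*z\in[0.43,0.57]$. This proves invariance.

*One step.* Let $\bar E$ denote expectation over the noise, given the current state and $x\sim C_j$. Put

$$V=\|u-\mu\|^2\le4\rho^2,\qquad\psi=\theta-\theta^*,\qquad\nu=\mu-\langle u,\mu\rangle u,\qquad x_\perp=x-zu .$$

Then $\Delta:=\|\nu\|^2=V-V^2/4\ge0.99V$. By (5), $v=(1+\eta A)u+\eta\omega x_\perp$ with $A=\omega z-Gh^2\in[-0.9,1.1]$. Hence $u^+$ is the normalization of $u+\zeta x_\perp$, where $\zeta=\eta\omega/(1+\eta A)$. This vector has norm at least one, so normalizing it is the projection onto the unit ball, which contains $\mu$. Thus

$$V^+\le V+X,\qquad X:=-2\zeta\langle\mu,x_\perp\rangle+\zeta^2\|x_\perp\|^2.\tag{7}$$

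We have $\langle\mu,x_\perp\rangle=\Delta+\langle\nu,\epsilon\rangle$, which is at most $C\rho\sqrt V$ in absolute value. Also $\|x_\perp\|\le C\rho$ and $\bar E\|x_\perp\|^2=\Delta+(d-1)\sigma^2$. Substituting $z=1-V/2+\langle u,\epsilon\rangle$ into (5) gives

$$\omega=\bar\omega+(2-G)\langle u,\epsilon\rangle,\qquad\bar\omega=\bar E\omega=\frac1G+(G-1)\psi-(2-G)\frac V2 .$$

The noise is isotropic and $u\perp\nu$, so $\bar E[\omega\langle\mu,x_\perp\rangle]=\bar\omega\Delta$. Since $|\zeta-\eta\omega|\le C\eta^2$,

$$\bar EX\le-2\eta\bar\omega\Delta+\eta^2(\bar\omega+|2-G|\rho)^2(d-1)\sigma^2+C(\eta^2\rho\sqrt V+\eta^3\rho^2).\tag{8}$$

Using $\bar\omega\ge0.36$ and $d\sigma^2\le\rho^2$, we obtain the cruder bounds

$$\bar EX\le-0.7\eta V+C\eta^2\rho^2,\qquad X^2\le C(\eta^2\rho^2V+\eta^4\rho^4).\tag{9}$$

*Fourth moment of the direction.* By (7), (9) and the AM–GM inequality,

$$\bar E(V^+)^2\le(1-1.4\eta)V^2+C\eta^2\rho^2V+C\eta^4\rho^4\le(1-1.25\eta)V^2+C\eta^3\rho^4 .$$

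The group is updated with probability $1/k$, and $\eta_t=2k/s_t$. Hence $EV_{t+1}^2\le(1-2.5/s_t)EV_t^2+C\rho^4k^2/s_t^3$. Lemma 4 gives

$$EV_t^2\le C\rho^4\eta_t^2.\tag{10}$$

*The bias.* By (6), $\psi^+=(1-\eta G)\psi+\eta G\theta^*(-V/2+\langle u,\epsilon\rangle)$. The noise is centered and the square is convex, so

$$\bar E(\psi^+)^2\le(1-\eta G)\psi^2+C\eta V^2+C\eta^2 .$$

With (10), this gives $E\psi_{t+1}^2\le(1-2G/s_t)E\psi_t^2+Ck/s_t^2$. By Lemma 4,

$$E\psi_t^2\le C\eta_t.\tag{11}$$

*The sharp constant.* Put $\kappa=1/G+|2-G|\rho$. Since $|\bar\omega-1/G|\le C(|\psi|+V)$, (8) yields

$$\bar EX\le-\frac{2\eta}GV+\eta^2\kappa^2(d-1)\sigma^2+C\eta(|\psi|V+V^2)+C\eta^2(\rho\sqrt V+\rho^2|\psi|+\rho^2\eta).$$

By (10), (11) and the Cauchy–Schwarz inequality, the last two terms have expectation at most $C\rho^2\eta^{5/2}$. Put $a=4/G\ge1.9$ and $B_1=4k\kappa^2(d-1)\sigma^2$. Then

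$$EV_{t+1}\le\Big(1-\frac a{s_t}\Big)EV_t+\frac{B_1}{s_t^2}+\frac{C\rho^2k^{3/2}}{s_t^{5/2}}.$$

The sequence $f_t=B_1/((a-1)s_t)$ satisfies $(1-a/s_t)f_t+B_1/s_t^2=(1-1/s_t)f_t\le f_{t+1}$. Applying Lemma 4 to $EV_t-f_t$ with exponent $3/2$ gives

$$EV_t\le f_t+C\rho^2(k/s_t)^{3/2}.$$

Finally, $G\kappa\le1+0.35\alpha$ and $G(4-G)\ge4(1-\alpha^2)$. So

$$\frac{B_1}{(a-1)\,k(d-1)\sigma^2}=\frac{4(G\kappa)^2}{G(4-G)}\le\frac{(1+0.35\alpha)^2}{1-\alpha^2}\le1+\alpha.\qquad\square$$

### 7.3 PART III: STAYING NEAR A SADDLE

***Proof of Proposition 1.*** Near the given state the firing pattern is constant, so the network is affine on each component. Therefore

$$L=\frac1{2k}\sum_j\Big[\|\mu_j-\hat x(\mu_j)\|^2+\sigma^2\Big(d-2G_j+c^4\sum_{i,l\in S_j}\langle u_i,u_l\rangle^2\Big)\Big].$$

At that state the first term attains its minimum $0$, and the second attains its maximum over unit directions. So the state is critical.

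Now take a unit vector $e\perp\mu_j$. Give two neurons of $S_j$ the directions $\mu_j\cos\varphi\pm e\sin\varphi$ and the threshold $\cos\varphi-1/(G_j\cos\varphi)$. Then $\hat x(\mu_j)$ remains equal to $\mu_j$. The inner sum equals a constant plus $2\cos^22\varphi+4(|S_j|-2)\cos^2\varphi$, whose second derivative at $0$ is negative. $\square$

***Proof of Theorem 4.*** Let $\mathcal E_j=\max_{i\in S_j}(\|u_i-\bar u_j\|+|\theta_i-\bar\theta_j|)$. At time $0$ we have $\mathcal E_j\le D_j^0$.

Suppose that $\mathcal E_l\le1/50$ for all $l$ at some time. Then each $z_i-\theta_i$ differs from its merged value by at most $0.022$, which is below the margin $0.03$. So the firing patterns agree, and a sample $x\sim C_j$ moves only group $j$.

Since $c^2|S_j|\le2.1$, the bounded quantities $h_i$, $y$ and $r$ differ from their merged values by at most $C\mathcal E_j$. By (2),

$$\|v_i-\bar v_j\|+|\theta_i^+-\bar\theta_j^+|\le(1+C\eta)\mathcal E_j .$$

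In both networks, $0.88\le z_i\le13/12$ and $h_i\le0.68$ on $S_j$. So $\langle r,u_i\rangle\ge-0.55$, and (3) gives $\|v_i\|,\|\bar v_j\|\ge1-\eta$. Using (3) again, there is an absolute constant $C_1$ with

$$(\mathcal E_j^+)^2\le(1+C_1\eta)\mathcal E_j^2 .$$

Define

$$M=\sum_j(D_j^0)^2\prod_{t=0}^{T-1}\big(1+C_1\eta_t\mathbf 1\{x_t\sim C_j\}\big).$$

On $H$, induction on $t$ shows that $\mathcal E_j^2$ is at most $(D_j^0)^2$ times the corresponding partial product, and hence at most $M\le50^{-2}$, up to time $T$.

Lemma 3 with $\eta=1/4$ gives $E(D_j^0)^2\le4R^2(1-\frac1{8k})^{T_0}$. The samples after the warm-up are independent of $D_j^0$, so

$$EM\le4kR^2e^{-T_0/(8k)}\exp\Big(\sum_{t=0}^{T-1}\frac{2C_1}{s_t}\Big)\le8k\rho^2e^{-T_0/(8k)}(T+1)^{2C_1}.$$

This is at most $\rho^2T^{-4}/2500$ when $T_0\ge Ck\ln(kT)$. $\square$

### 7.4 THE LOWER BOUND

We use Stam's isoperimetric inequality (see Dembo et al., 1991). If $f$ is a compactly supported density on $\mathbb R^m$ with $\sqrt f$ Lipschitz, then its differential entropy $h(f)$ and its Fisher information $\mathcal J(f)=\int\|\nabla f\|^2/f$ satisfy

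$$h(f)\ge\frac m2\ln\frac{2\pi e\,m}{\mathcal J(f)}.$$

***Proof of Theorem 2.*** Suppose $w\in\mathbb R^m$ has density proportional to $(1-\|w\|^2/a^2)_+^q$. Then $\|w\|^2/a^2$ has the Beta$(m/2,q+1)$ law. Beta integrals give the covariance $\frac{a^2}{m+2q+2}I$ and the Fisher information matrix $\frac{q(m+2q)}{(q-1)a^2}I$. In particular, the noise has Fisher information matrix at most $\frac q{(q-1)\sigma^2}I$.

*The prior.* Put $m=d-1$, $\chi=\sqrt{k/N}$ and $a^2=\chi/16$. Draw $\xi_j\in(\mu_j^\circ)^\perp$ independently, with density proportional to $(1-\|\xi\|^2/a^2)_+^2$. Set $\mu_j=\sqrt{1-\|\xi_j\|^2}\,\mu_j^\circ+\xi_j$, so that $\|\mu_j-\mu_j^\circ\|\le\sqrt2a\le(k/N)^{1/4}$. It suffices to bound the average risk for one $j$, whose index we drop.

*Reduction to squared distance.* Normalize each row of $\hat W$ to a unit vector $u_i$ with $\langle u_i,\mu^\circ\rangle\ge0$. Let $\hat\xi_i$ be its projection onto the ball of radius $a$ in $(\mu^\circ)^\perp$. We claim that

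$$\Delta(u_i,\mu)\ge(1-2a^2)\|\xi-\hat\xi_i\|^2.\tag{12}$$

This is immediate if $\Delta\ge4a^2$. Otherwise $|\langle u_i,\mu\rangle|\ge1-4a^2>a$, and the inner product is positive because it is at least $-a$. Then $\|\xi-\hat\xi_i\|^2\le\|u_i-\mu\|^2=2\Delta/(1+\langle u_i,\mu\rangle)$, which gives (12).

*Posterior information.* Let $\mathcal D$ consist of the labeled data and the estimator's randomness. The posterior score of $\xi$ is the prior score plus the scores of the samples with label $j$. Given $\xi$ and the labels, the latter are independent and centered. The Jacobian of $\xi\mapsto\mu$ has squared Frobenius norm at most $m/(1-a^2)$. So the expected Fisher information of the posterior satisfies

$$\bar{\mathcal J}\le\frac{2m(m+4)}{a^2}+\frac Nk\cdot\frac q{(q-1)\sigma^2}\cdot\frac m{1-a^2}\le\frac{mN}{k\sigma^2}\cdot\frac q{q-1}\cdot\frac{1+2\chi/9}{1-\chi/16},$$

where we used $(m+4)\sigma^2\le\rho^2\le1/144$. The posterior density has a Lipschitz square root because $q\ge2$. By Stam's and Jensen's inequalities, $h(\xi\mid\mathcal D)\ge\frac m2\ln(2\pi em/\bar{\mathcal J})$.

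*The value of $n$ guesses.* Let $\iota\in[n]$ minimize $\|\xi-\hat\xi_i\|$. Revealing $\iota$ lowers the entropy by at most $\ln n$, and Gaussians maximize entropy for a given second moment. Hence

$$h(\xi\mid\mathcal D)-\ln n\le h(\xi\mid\mathcal D,\iota)\le h(\xi-\hat\xi_\iota)\le\frac m2\ln\frac{2\pi e\,E\|\xi-\hat\xi_\iota\|^2}m .$$

Thus $E\|\xi-\hat\xi_\iota\|^2\ge n^{-2/m}m^2/\bar{\mathcal J}$. The theorem follows from (12) and the inequality $(1-\chi/8)(1-\chi/16)/(1+2\chi/9)\ge1-\chi$. $\square$

### 7.5 TECHNICAL LEMMA

**Lemma 4.** *Let $0<b<a\le s_0$ and $A\ge0$. Suppose real numbers $y_t$ satisfy $y_{t+1}\le(1-a/s_t)y_t+As_t^{-1-b}$ for all $t\ge0$. Then $y_t\le Ks_t^{-b}$, where $K=\max\{y_0s_0^b,\ A/(a-b)\}$.*

*Proof.* The claim holds at $t=0$. If it holds at $t$, then

$$y_{t+1}\le Ks_t^{-b}\Big(1-\frac a{s_t}+\frac{a-b}{s_t}\Big)=Ks_t^{-b}\Big(1-\frac b{s_t}\Big)\le K(s_t+1)^{-b},$$

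since $(1+1/s)^{-b}\ge1-b/s$. $\square$
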